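# The price of a wrong noise model in linear systems with unbounded convex cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy for a discounted linear system with unbounded convex per-step cost is designed using an incorrect zero-mean noise distribution. By what factor can its cost exceed the optimal cost? We show that a relative error $\delta$ in the noise model causes a relative loss of at most $C\delta\Lambda$, where $\Lambda$ is an explicit function of the penalty in the cost and of the effective horizon $H$. The bound is uniform over dimensions, system matrices and initial states, and needs no stability assumption. For every penalty in our class, certainty equivalent control attains the factor $\Lambda$ up to a constant. For the penalty $r^\alpha$, the worst-case ratio of certainty equivalent cost to optimal cost is therefore of order $H^{1-\alpha/2}$ when $1<\alpha\le2$, and of order $(\log H)^{\alpha-2}$ when $\alpha\ge2$. For norm costs it is exactly $1+2H$. We also obtain a converse to the certainty equivalence principle.

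## I. Introduction

Let $\mathcal M$ be a Markov decision process (MDP) with discount factor $\gamma$, and let $\hat\pi^\star$ be optimal for an approximate model $\hat{\mathcal M}$. The model approximation problem is to compare the cost $V^{\hat\pi^\star}$ of this policy in $\mathcal M$ with the optimal cost $V^\star$. When the per-step cost is unbounded, it is natural to ask for the ratio of the two.

Classical additive bounds are due to Whitt [1] and Müller [2]. Bozkurt, Mahajan, Nayyar and Ouyang [3] treat unbounded costs by bounding $\|V^{\hat\pi^\star}-V^\star\|_w$, where $\|v\|_w=\sup_s|v(s)|/w(s)$. They assume that certain policies, including $\hat\pi^\star$ in the true model, satisfy a drift condition for $w$ with a rate $\kappa<1/\gamma$. They leave the choice of $w$ open. For *certainty equivalent* control, in which $\hat{\mathcal M}$ omits an additive noise $N$, they prove
$$\|V^{\hat\pi^\star}-V^\star\|_w\le \frac{2\gamma}{1-\gamma\kappa}\,\mathbb E|N|\,\operatorname{Lip}(\hat V^\star). \tag{1}$$
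They observe that if $w=1+V^\star$ satisfies their assumptions, then (1) is a dynamic counterpart of the performance ratios of Witsenhausen [4].

Certainty equivalence is exact for linear systems with quadratic cost [5], [6]. For other costs, the guarantees we know of are of three kinds: small-noise or additive estimates with model-dependent constants [7]–[9], conditions for exactness on part of the state space [10], and numerical bounds for a given instance [11]. Errors in the state estimate [12] and in the system parameters [13], [14] have also been studied.

These results do not determine how large the ratio can be. Consider, for example, a linear system with cost $(s^\top Qs+a^\top Ra)^2$. Here $\operatorname{Lip}(\hat V^\star)=\infty$, so (1) gives no information. Small-noise estimates do not help either, because at the zero initial state the ratio is unchanged when the noise is scaled.

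We determine the worst-case ratio for linear systems whose cost is built from a convex penalty $\phi$. Write $H=1/(1-\gamma)$. The results are the following.

- For any zero-mean noise model with relative error $\delta\le 1$, we prove $V^{\hat\pi^\star}\le(1+C\delta\Lambda_\phi(H))V^\star$ (Theorem 1). In this setting the weight $w=1+V^\star$ thus always works, with no drift condition.
- For every penalty in our class, the worst-case ratio for certainty equivalent control has exactly the order $\Lambda_\phi(H)$ (Theorem 2).
- This ratio is bounded uniformly in $H$ if and only if $\phi$ lies between two positive multiples of $r^2$ (Corollary 2).
- For norm costs we find the exact dynamic form of Witsenhausen's inequality (Theorem 3).

**Table I.** Worst-case ratio for certainty equivalent control.

| Cost | Ratio |
|---|---|
| norm | exactly $1+2H$ |
| $r^\alpha$, $1<\alpha<2$ | $\Theta(H^{1-\alpha/2})$ |
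| $r^2$ (classical) | $1$ |
| $r^\alpha$, $\alpha>2$ | $\Theta((\log H)^{\alpha-2})$ |

The upper bound combines four known tools: Lindeberg's replacement of one random variable at a time, Burkholder's inequality [15], estimates for convex functions of the kind in [16], and Rademacher–Menshov chaining [17]. The logarithmic lower bound was suggested by the Hilbert matrix example that shows this chaining to be sharp [17].

*Notation.* We write $|\cdot|$ for the Euclidean norm and $\ell=1+\log H$. Unless stated otherwise, the constants $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the indices $p,q$ of Definition 1.

## II. Preliminaries

### A. Regular penalties

**Definition 1 (Regular penalty).** A continuous function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$ is *regular* if it is $C^2$ with $\phi'>0$ on $(0,\infty)$ and, for some $1<p\le2\le q<\infty$,
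$$p-1\le \frac{r\phi''(r)}{\phi'(r)}\le q-1,\qquad r>0. \tag{2}$$

Examples are $r^\alpha$ with $\alpha>1$, finite sums of such powers, and $r^2\log(1+r)$. Put $\omega(r)=\phi(r)/r^2$. Integrating (2) gives
$$\lambda^p\phi(r)\le\phi(\lambda r)\le\lambda^q\phi(r)\quad(\lambda\ge1),\qquad \phi''(r)\asymp\frac{\phi'(r)}r\asymp\omega(r). \tag{3}$$

**Definition 2 (Amplification factor).**
$$\Lambda=\Lambda_\phi(H)=\sup\Big\{\frac{\phi(\lambda r)}{\lambda^2\phi(r)}\;:\; r>0,\ \ H^{-1/2}\le\lambda\le1+\log H\Big\}. \tag{4}$$

For vectors in a Euclidean space, let $\Phi(x)=\phi(|x|)$ and
$$D(y,x)=\Phi(y)-\Phi(x)-\langle\nabla\Phi(x),y-x\rangle,\qquad G(x,h)=\omega(|x|+|h|)\,|h|^2,$$
with $G(x,0)=0$.

**Lemma 1.** Let $\phi$ be regular and $y=x+h$.

1. $D(y,x)\asymp\langle\nabla\Phi(y)-\nabla\Phi(x),h\rangle\asymp G(x,h)$.
2. For any vector $k$ and $0<\varepsilon\le1$, $\ |\langle\nabla\Phi(y)-\nabla\Phi(x),k\rangle|\lesssim\varepsilon G(x,h)+\varepsilon^{1-q}G(x,k)$.
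3. $(\sqrt{\Phi(y)}-\sqrt{\Phi(x)})^2\lesssim G(x,h)$.
4. If $n\le2H$, $K\ge2$ and $\sigma^2=\sum_{i\le n}|h_i|^2$, then
$$\sum_{i\le n}G(x_i,h_i)\lesssim K^{q-2}\Lambda\phi(\sigma)+(K\ell)^{-2}\max_i\Phi(x_i).$$
5. If $\sigma^2=\sum_i|\mathbb E[Y|\mathcal G_i]-\mathbb E[Y|\mathcal G_{i-1}]|^2$ for a filtration $(\mathcal G_i)$, then $\mathbb E\phi(\sigma)\lesssim\mathbb E\Phi(Y)$.

The proof is in Appendix A.

### B. Linear systems with convex per-step cost

For a zero-mean random vector $N$, let $\mathcal M[N]$ be the MDP with Euclidean state and action spaces, dynamics
$$S_{t+1}=\mathsf AS_t+\mathsf BA_t+N_{t+1},\qquad t\ge0, \tag{5}$$
and per-step cost
$$c(s,a)=\sum_{j=1}^d\beta_j\,\phi(|\mathsf C_js+\mathsf D_ja|). \tag{6}$$
The $N_t$ are i.i.d. copies of $N$, the weights $\beta_j$ are positive, and $\phi$ is regular. We assume that the stack of the matrices $\mathsf D_j$ has full column rank. This is the analogue of $R\succ0$ for a quadratic cost.

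Let $V^\star_N(s)\in[0,\infty]$ be the infimum of $\mathbb E\sum_{t\ge0}\gamma^tc(S_t,A_t)$ over randomized history-dependent policies, with $S_0=s$.

The cost is continuous and nonnegative, its sublevel sets are compact when $s$ is restricted to a compact set, and the transition kernel is weakly continuous. Under these conditions $V_N^\star$ satisfies the Bellman equation and a stationary optimal policy exists [18]. Actions may also use side information that is independent of the future noise, since this amounts to randomization.

## III. Problem formulation and approximation bounds

### A. Approximate noise models

The true model is $\mathcal M=\mathcal M[N]$ and the approximate model is $\hat{\mathcal M}=\mathcal M[\hat N]$. Their optimal value functions are $V^\star$ and $\hat V^\star$. Let $\hat\pi^\star$ be a stationary optimal policy of $\hat{\mathcal M}$. Let $V^{\hat\pi^\star}$ and $\mathscr B^{\hat\pi^\star}$ be its value function and Bellman operator in $\mathcal M$.

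We measure the model error by the cost of controlling a system that is driven by the error alone.

**Definition 3 (Relative model error).** For $0<\delta\le1$, the model $\hat{\mathcal M}$ is *$\delta$-accurate* if there is a coupling of $N$ and $\hat N$ with
$$V^\star_{(N-\hat N)/\delta}(0)\le V^\star(0). \tag{7}$$

The certainty equivalent model $\hat N=0$ is always $1$-accurate. Section IV-C gives conditions for (7) that do not involve the system.

**Problem 1.** Bound $V^{\hat\pi^\star}(s)/V^\star(s)$ in terms of $\phi$, $H$ and $\delta$ only. In particular, find the order of the *price of certainty equivalence*
$$\rho_\phi(H)=\sup\frac{V^{\hat\pi^\star}(s)}{V^\star(s)}\qquad(\hat N=0).$$
The supremum is over all models (5)–(6) with the given $\phi$ and $H$, and all states with $0<V^\star(s)<\infty$.

### B. Approximation bounds

In the next two lemmas, $\hat{\mathcal M}$ is $\delta$-accurate.

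**Lemma 2 (Value comparison).** For all $s$, we have $V^\star(0)\lesssim V^\star(s)$ and $\hat V^\star(s)\le(1+C\delta)V^\star(s)$.

The bounds in [3] use the mismatch of one Bellman update. We estimate the mismatch of about $H$ updates at once.

**Lemma 3 (Multi-step Bellman mismatch).** Let $T$ be the power of two in $[H,2H)$. There is $K_0=K_0(p,q)\ge2$ such that, for all $K\ge K_0$,
$$(\mathscr B^{\hat\pi^\star})^T\hat V^\star\le(1+C\delta K^{-2})\,\hat V^\star+C\delta K^{q-2}\Lambda V^\star(0). \tag{8}$$

Both lemmas are proved in Appendix B.

**Theorem 1.** If $\hat{\mathcal M}$ is $\delta$-accurate, then for every state $s$,
$$V^{\hat\pi^\star}(s)\le\big(1+C\delta\Lambda_\phi(H)\big)V^\star(s), \tag{9}$$
where $C$ depends only on $p$ and $q$. In particular, if $V^\star$ is finite and $w=1+V^\star$, then $\|V^{\hat\pi^\star}-V^\star\|_w\le C\delta\Lambda_\phi(H)$.

*Proof.* Let $v_b=[(\mathscr B^{\hat\pi^\star})^{bT}\hat V^\star](s)$. Apply (8) at the state $S_{bT}$ with $K=K_0(b+1)$. Since $c\ge0$ and $\gamma^T\le e^{-1}$,
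$$v_{b+1}\le\Big(1+\frac{C\delta}{(b+1)^2}\Big)v_b+C\delta e^{-b}(b+1)^{q-2}\Lambda V^\star(0).$$
Both error sequences are summable, so
$$\sup_bv_b\le(1+C\delta)\hat V^\star(s)+C\delta\Lambda V^\star(0).$$
As $\hat V^\star\ge0$, monotone convergence gives $V^{\hat\pi^\star}(s)\le\sup_bv_b$. Now use Lemma 2 and $\Lambda\ge1$. ∎

### C. Matching lower bounds

Let $\psi(r)=\mathbb E\phi(r|g|)$, where $g$ is standard normal, and let $\chi(r)=\psi'(r)/r$. Then $\psi$ satisfies (2), $\psi\asymp\phi$, and $\nabla\psi(|y|)=\chi(|y|)y$. The next lemma converts a sequence of minimizers over nested subspaces into a control system.

**Lemma 4 (Realization).** Let $F$ be a finite positive combination of functions $z\mapsto\psi(|Pz|)$, with $P$ linear, on a Euclidean space $\mathcal Z$. Let $T\le H$, let $d_1,\dots,d_T\in\mathcal Z$, and let $\mathcal U_1\supset\dots\supset\mathcal U_T$ be subspaces. Let $\epsilon_1,\dots,\epsilon_T$ be independent uniform signs. Suppose that $z_0=0$ and that $z_1,\dots,z_T$ are functions of the signs with
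$$z_t-z_{t-1}-\epsilon_td_t\in\mathcal U_t,\qquad\nabla F(z_t)\perp\mathcal U_t. \tag{10}$$
Then, provided the denominator is positive,
$$\rho_\phi(H)\ge e^{-1}\,\frac{\mathbb EF(z_T)}{\mathbb EF(\sum_t\epsilon_td_t)}.$$

The two ends of the range of $\lambda$ in (4) need different constructions.

**Lemma 5 (Small scales).** There is $c_\phi>0$ such that $\rho_\phi(H)\ge c_\phi\,\omega(\lambda r)/\omega(r)$ whenever $r>0$ and $H^{-1/2}\le\lambda\le1$.

**Lemma 6 (Large scales).** There is $C_0=C_0(p,q)\ge1$ such that $\rho_\phi(H)\gtrsim\omega(\lambda r)/\omega(r)$ whenever $r>0$ and $1\le\lambda\le(\log H)/C_0$.

These lemmas are proved in Appendices C, D and E.

**Theorem 2.** For every regular $\phi$ there is $c_\phi>0$ such that, for all $H>1$,
$$c_\phi\Lambda_\phi(H)\le\rho_\phi(H)\le C\Lambda_\phi(H).$$

*Proof.* The upper bound is Theorem 1 with $\delta=1$. For the lower bound, fix $r$ and $\lambda$ as in (4). Lemma 5 covers $\lambda\le1$. If $1\le\lambda\le2C_0$, then $\omega(\lambda r)/\omega(r)\lesssim1\le\rho_\phi(H)$. Otherwise $\lambda\le2\log H$, so Lemma 6 applies to $\lambda'=\lambda/(2C_0)$, and $\omega(\lambda'r)\asymp\omega(\lambda r)$ by (3). ∎

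### D. Discussion

At each time the controller has a plan for all future outputs. The extra cost of a new disturbance depends on the curvature of $\phi$ at that plan. The optimal cost depends on the curvature at the scale of the optimal outputs. Formula (4) says how far apart these scales can effectively be: a factor $\sqrt H$ downwards, but only a factor $\log H$ upwards. The upper limit holds because optimality makes successive revisions of the plan behave like orthogonal increments.

The examples behind Theorem 2 have symmetric, finitely supported noise. In them, certainty equivalent control loses the stated factor even against the policy that always applies zero action. Their dimension grows with $H$, and we do not claim the same lower bound in a fixed dimension.

Theorem 2 shows that an unbounded $\Lambda_\phi$ cannot be replaced in (9) by a function of smaller order. We do not claim that the dependence on $\delta$ is optimal as $\delta\to0$.

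## IV. Some instances of the main results

### A. Power costs

Evaluating (4) at $\phi(r)=r^\alpha$ gives the following.

**Corollary 1.** With constants depending only on $\alpha$,
$$\rho_{r^\alpha}(H)\asymp\begin{cases}H^{1-\alpha/2},&1<\alpha\le2,\\(1+\log H)^{\alpha-2},&\alpha\ge2.\end{cases}$$

For the quartic cost of the introduction, with $Q\succeq0$ and $R\succ0$, certainty equivalent control is thus within a factor $C(1+\log H)^2$ of optimal. The constant is universal, and the noise may be any zero-mean distribution.

### B. A converse to the certainty equivalence principle

**Corollary 2.** For regular $\phi$, we have $\sup_H\rho_\phi(H)<\infty$ if and only if there are constants $0<b_1\le b_2<\infty$ with $b_1r^2\le\phi(r)\le b_2r^2$ for all $r$.

*Proof.* As $H\to\infty$, $\Lambda_\phi(H)$ increases to $\sup\omega/\inf\omega$. Apply Theorem 2. ∎

### C. Noise models that are accurate for every system

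Suppose $(N-\hat N)/\delta$ has the law of $\mathbb E[N|\mathcal G]$ for some $\sigma$-field $\mathcal G$, possibly on an enlarged space. Then (7) holds for every system and every penalty. To see this, condition an optimal trajectory of $\mathcal M$ on the independent copies $\mathcal G_1,\mathcal G_2,\dots$ and use Jensen's inequality. Two cases are immediate.

1. *Omitted disturbances.* If $N=\hat N+N'$ with independent zero-mean terms, then $\hat{\mathcal M}$ is $1$-accurate.
2. *Wrong covariance.* Let $N$ and $\hat N$ be Gaussian with $\Sigma\succ0$ and $(1-\delta)^2\Sigma\preceq\hat\Sigma\preceq(1+\delta)^2\Sigma$. For a standard normal vector $g$, take $N=\Sigma^{1/2}g$ and $\hat N=\Sigma^{1/2}(\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2})^{1/2}g$. Then $(N-\hat N)/\delta$ is Gaussian with covariance at most $\Sigma$, so $\hat{\mathcal M}$ is $\delta$-accurate.

### D. Norm costs

Norm costs lie outside Definition 1. For them the worst case can be computed exactly. The upper bound below adapts the triangle-inequality reasoning of [4].

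**Theorem 3.** Consider the dynamics (5) with a cost $c$ that is a seminorm in $(s,a)$ and for which $c(0,\cdot)$ is a norm. Then certainty equivalent control satisfies
$$V^{\hat\pi^\star}\le(1+2H)V^\star.$$
If $N$ is symmetric, then $V^{\hat\pi^\star}\le(1+H)V^\star$. Neither constant can be reduced for any $H>1$.

The proof is in Appendix F.

## V. Conclusion

For linear systems with a regular convex penalty, the relative loss from a wrong noise model is controlled by one explicit quantity, $\Lambda_\phi(H)$. No stability condition has to be verified, and certainty equivalent control attains this quantity up to a constant. Penalties that grow faster than a quadratic at all scales lose only powers of $\log H$. Power penalties that grow more slowly can lose a power of $H$. The analysis assumes that the system matrices and the mean of the noise are known, and it does not cover hard constraints.

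## References

[1] W. Whitt, "Approximations of dynamic programs, I," *Math. Oper. Res.*, 1978.

[2] A. Müller, "How does the value function of a Markov decision process depend on the transition probabilities?" *Math. Oper. Res.*, 1997.

[3] B. Bozkurt, A. Mahajan, A. Nayyar, and Y. Ouyang, "Model approximation in MDPs with unbounded per-step cost," arXiv:2402.08813, 2024.

[4] H. S. Witsenhausen, "Inequalities for the performance of suboptimal uncertain systems," *Automatica*, 1969.

[5] H. A. Simon, "Dynamic programming under uncertainty with a quadratic criterion function," *Econometrica*, 1956.

[6] H. Theil, "A note on certainty equivalence in dynamic planning," *Econometrica*, 1957.

[7] W. H. Fleming, "Stochastic control for small noise intensities," *SIAM J. Control*, 1971.

[8] F. Messerer, K. Baumgärtner, S. Lucia, and M. Diehl, "Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty," arXiv:2403.04559, 2024.

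[9] C. Yan and A. Reiffers-Masson, "Certainty equivalence control-based heuristics in multi-stage convex stochastic optimization problems," arXiv:2308.13166, 2023.

[10] F. Chuang, C. Danielson, and F. Borrelli, "Optimality of certainty equivalence in expected value problems for uncertain linear systems," arXiv:1404.0413, 2014.

[11] Y. Wang and S. Boyd, "Performance bounds for linear stochastic control," *Systems & Control Letters*, 2009.

[12] B. Bozkurt, A. Mahajan, A. Nayyar, and Y. Ouyang, "Sub-optimality bounds for certainty equivalent policies in partially observed systems," arXiv:2602.02814, 2026.

[13] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," arXiv:1902.07826, 2019.

[14] C. Liu, S. Shi, and B. De Schutter, "Certainty-equivalence model predictive control: Stability, performance, and beyond," arXiv:2412.10625, 2024.

[15] D. L. Burkholder, "Sharp inequalities for martingales and stochastic integrals," *Astérisque* 157–158, 1988.

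[16] L. Diening and F. Ettwein, "Fractional estimates for non-differentiable elliptic systems with general growth," *Forum Math.*, 2008.

[17] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*. American Mathematical Society, 1989.

[18] E. A. Feinberg, P. O. Kasyanov, and N. V. Zadoianchuk, "Average cost Markov decision processes with weakly continuous transition probabilities," *Math. Oper. Res.*, 2012.

## Appendix A. Proof of Lemma 1

In parts 1–3, assume $h\ne0$ and put $R=|x|+|h|$.

*Proof of part 1.* At $z\ne0$, the eigenvalues of $\nabla^2\Phi(z)$ are comparable to $\omega(|z|)$. Let $u=|h|/R$ and $t(\theta)=|1-u-\theta u|$. For $\theta\in[0,1]$ we have $Rt(\theta)\le|x+\theta h|\le R$, so (3) gives
$$t(\theta)^{q-2}\le\frac{\omega(|x+\theta h|)}{\omega(R)}\le t(\theta)^{p-2}.$$
Uniformly in $u\in[0,1]$, we have $\int_0^1t^{p-2}\,d\theta\lesssim1$ because $p>1$, and $\int_0^1(1-\theta)t^{q-2}\,d\theta\gtrsim1$. Integrating the Hessian along the segment proves part 1. It also gives $|\nabla\Phi(y)-\nabla\Phi(x)|\lesssim\omega(R)|h|$.

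*Proof of part 2.* We bound $\omega(R)|h||k|$. If $|k|\le\varepsilon|h|$, it is at most $\varepsilon G(x,h)$. Otherwise, since $r\mapsto\omega(|x|+r)r$ is increasing, it is at most
$$\varepsilon^{-1}\omega(|x|+|k|/\varepsilon)|k|^2\le\varepsilon^{1-q}G(x,k).$$

*Proof of part 3.* If $|h|\ge R/3$, the left side is at most $\phi(R)\le9G(x,h)$. Otherwise $|x|$ and $|y|$ lie in $[R/3,R]$, where $(\sqrt\phi)'\lesssim\sqrt{\omega(R)}$.

*Proof of part 4.* Assume $\sigma>0$ and put $R_i=|x_i|+|h_i|$. There are three cases.

- If $R_i<\sigma/\sqrt H$, then $G(x_i,h_i)\le\phi(\sigma/\sqrt H)\le\Lambda\phi(\sigma)/H$.
- If $\sigma/\sqrt H\le R_i\le K\ell\sigma$, then $\omega(R_i)\le K^{q-2}\Lambda\omega(\sigma)$.
- If $R_i>K\ell\sigma$, then $R_i\le2|x_i|$, so $\omega(R_i)\le2^q\Phi(x_i)/(K\ell\sigma)^2$.

Sum over $i$, using $n\le2H$ in the first case and $\sum|h_i|^2=\sigma^2$ in the other two.

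*Proof of part 5.* The map $Y\mapsto\sigma$ is sublinear. Burkholder's inequality for Hilbert-valued martingales [15] gives $\|\sigma\|_r\le C_r\|Y\|_r$ for $1<r<\infty$, with $C_r$ depending only on $r$. Split $Y$ at the level $|Y|=\tau$. Use $r=(1+p)/2$ for the large part and $r=q+1$ for the small part. This yields
$$\mathbb P(\sigma>2\tau)\lesssim\mathbb E\min\{|Y/\tau|^{(1+p)/2},\,|Y/\tau|^{q+1}\}.$$
Integrate against $\phi'(\tau)\,d\tau$ and use (3). ∎

## Appendix B. Proof of Lemmas 2 and 3

Let $(N_t,\hat N_t)$ be i.i.d. copies of the coupling in (7), with natural filtration $(\mathcal F_t)$. Put $X_t=(N_t-\hat N_t)/\delta$.

For a trajectory $z=(s_k,a_k)_{k\ge0}$ and an index $i=(k,j)$, write $z^i=\mathsf C_js_k+\mathsf D_ja_k$ and $\mu_i=\gamma^k\beta_j$. Set
$$F(z)=\sum_i\mu_i\Phi(z^i),\qquad\langle\nabla F(z),y\rangle=\sum_i\mu_i\langle\nabla\Phi(z^i),y^i\rangle.$$
Extend $D$ and $G$ to trajectories by the same weighted sum.

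Call a random trajectory *admissible* for a given initial state and disturbance sequence if it is adapted, obeys (5) with these data, and has $\mathbb EF<\infty$. By (3), linear combinations of admissible trajectories are admissible for the corresponding combinations of the data. Their states and actions are integrable, by induction and the rank condition. All pairings below converge absolutely, because $|\langle\nabla\Phi(x),y\rangle|\lesssim\Phi(x)+\Phi(y)$.

### A. Proof of Lemma 2

Assume $V^\star(s)<\infty$, and let $Z$ be an optimal trajectory of $\mathcal M$ from $s$. Then $Z-\mathbb EZ$ is admissible for $\mathcal M$ from $0$. By Jensen's inequality and (3), $V^\star(0)\lesssim V^\star(s)$.

Let $Y$ be an optimal trajectory of $\mathcal M[X]$ from $0$. By (7), $\mathbb EF(Y)\le V^\star(0)$. The trajectory $Z-\delta Y$ is admissible for $\hat{\mathcal M}$ from $s$. By convexity,
$$\hat V^\star(s)\le(1-\delta)\mathbb EF(Z)+\delta\,\mathbb EF(Z-Y)\le(1+C\delta)V^\star(s).\qquad∎$$

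### B. Proof of Lemma 3

Fix a state $x$. We may assume that $\hat V^\star(x)$ and $V^\star(0)$ are finite. Let $Y$ be as above, and let $\hat Y$ be an optimal trajectory of $\hat{\mathcal M}$ from $0$. By Lemma 2, $\mathbb EF(Y)+\mathbb EF(\hat Y)\lesssim V^\star(0)$.

*Step 1: hybrid trajectories.* Let $Z_t$ be the trajectory generated by $\hat\pi^\star$ from $x$ under the disturbances
$$N_1,\dots,N_t,\hat N_{t+1},\hat N_{t+2},\dots.$$
Then $J_t:=\mathbb EF(Z_t)=[(\mathscr B^{\hat\pi^\star})^t\hat V^\star](x)$. Since $\hat\pi^\star$ is optimal for $\hat{\mathcal M}$, $Z_t$ minimizes $\mathbb EF$ among adapted trajectories with the same initial state, the same disturbances and the same actions before time $t$.

For an integer interval $I=(r,t]$, define
$$\xi_I=\mathbb E[Y|\mathcal F_t]-\mathbb E[Y|\mathcal F_r],\qquad\hat\xi_I=\mathbb E[\hat Y|\mathcal F_t]-\mathbb E[\hat Y|\mathcal F_r].$$
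These trajectories vanish through time $r$. They are admissible for the disturbances $X_k\mathbb 1\{k\in I\}$ and $\hat N_k\mathbb 1\{k\in I\}$, respectively. Therefore
$$J_t\le\mathbb EF(Z_{t-1}+\delta\xi_{(t-1,t]}), \tag{11}$$
and every $J_t$ is finite by induction.

Let $\mathcal U_r$ be the space of admissible trajectories with zero initial state, zero disturbances and zero actions before time $r$. The first-order condition for $Z_r$ is
$$\mathbb E\langle\nabla F(Z_r),u\rangle=0,\qquad u\in\mathcal U_r. \tag{12}$$

*Step 2: the linear term.* For $I=(r,t]$, put $\Theta_I=\mathbb E[G(Z_r,\xi_I)+G(Z_r,\hat\xi_I)]$, which is finite. We claim that
$$|\mathbb E\langle\nabla F(Z_r),\xi_I\rangle|\lesssim\Theta_I. \tag{13}$$

Let $\mathbb E_I$ integrate out the noise pairs with indices in $I$. Set
$$\bar Z=\mathbb E_IZ_r,\qquad h=Z_r-\bar Z,\qquad g=\nabla F(Z_r)-\nabla F(\bar Z).$$
The operator $\mathbb E_I$ annihilates $h$, $\xi_I$ and $\hat\xi_I$. Each of them therefore has zero expected pairing with $\nabla F(\bar Z)$.

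Moreover $h-\hat\xi_I\in\mathcal U_r$, so (12) gives $\mathbb E\langle g,h\rangle=\mathbb E\langle g,\hat\xi_I\rangle$. Apply part 1 of Lemma 1 on the left, and part 2 with a small $\varepsilon$ on the right. We obtain $\mathbb EG(Z_r,h)\lesssim\mathbb EG(Z_r,\hat\xi_I)$. The left side of (13) equals $|\mathbb E\langle g,\xi_I\rangle|$, so part 2 with $\varepsilon=1$ proves the claim.

*Step 3: increments at every scale.* Write $T=2^m$. For $0\le l\le m$, let $\mathcal P_l$ be the partition of $(0,T]$ into intervals of length $2^l$, and put
$$\Theta=\max_l\sum_{I\in\mathcal P_l}\Theta_I.$$
By (11), convexity, (13) and part 1 of Lemma 1,
$$J_t-J_{t-1}\le\delta\,\mathbb E[F(Z_{t-1}+\xi_{(t-1,t]})-F(Z_{t-1})]\le C\delta\Theta_{(t-1,t]}.$$
Summing over $t$ gives
$$J_T-J_0\le C\delta\Theta. \tag{14}$$

For $I=(r,t]$ we have $Z_t-Z_r-\delta\xi_I\in\mathcal U_r$. By (12),
$$\mathbb ED(Z_t,Z_r)=J_t-J_r-\delta\,\mathbb E\langle\nabla F(Z_r),\xi_I\rangle.$$
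The differences of $J$ telescope over any partition. By (13) and (14), for every $l$,
$$\sum_{(r,t]\in\mathcal P_l}\mathbb ED(Z_t,Z_r)\lesssim\delta\Theta. \tag{15}$$

*Step 4: chaining.* Each $(0,t]$ with $t\le T$ is a disjoint union of at most one interval from each $\mathcal P_l$. By the Cauchy–Schwarz inequality and parts 1 and 3 of Lemma 1,
$$\max_{t\le T}\Phi(Z_t^i)\lesssim\Phi(Z_0^i)+(m+1)\sum_l\sum_{(r,t]\in\mathcal P_l}D(Z^i_t,Z^i_r).$$
Since $m+1\lesssim\ell$, (15) implies
$$M:=\mathbb E\sum_i\mu_i\max_{t\le T}\Phi(Z_t^i)\lesssim J_0+\ell^2\delta\Theta. \tag{16}$$

*Step 5: conclusion.* For each partition and each $i$, apply part 4 of Lemma 1 to the increments $\xi_I^i$ and to the increments $\hat\xi_I^i$. Then apply part 5 and sum over $i$. Together with (16), this gives
$$\Theta\lesssim K^{q-2}\Lambda V^\star(0)+(K\ell)^{-2}M\lesssim K^{q-2}\Lambda V^\star(0)+K^{-2}J_0+K^{-2}\Theta.$$
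For $K\ge K_0(p,q)$ the last term can be absorbed on the left. Substituting in (14) proves (8). ∎

## Appendix C. Proof of Lemma 4

*The cost.* For a standard normal vector $g$, we have $\psi(|Pz|)=\mathbb E\phi(|\langle g,Pz\rangle|)$. Hence $F(z)=\int\phi(|\langle l,z\rangle|)\,\nu(dl)$ for a finite measure $\nu$.

The lemma involves the values and gradients of $F$ at only finitely many points. The mean of an integrable finite-dimensional random vector lies in the convex hull of its range. We may therefore replace $\nu$ by a finitely supported measure without changing these data. Thus
$$F(z)=\sum_j\beta_j\phi(|\langle l_j,z\rangle|).$$
This function is strictly convex and coercive modulo $\mathcal N=\bigcap_j l_j^\perp$.

*The system.* Take the state $(x_1,\dots,x_T)\in\mathcal Z^T$ and the action $(u_1,\dots,u_T)\in\prod_t\mathcal U_t$. With fresh signs at each time, the next state is
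$$x_1^+=\epsilon_1d_1,\qquad x_{t+1}^+=x_t+u_t+\epsilon_{t+1}d_{t+1}\quad(t<T).$$
The per-step cost is $F(x_T+u_T)+\varepsilon\sum_t\phi(|u_t|)$ with $\varepsilon>0$. This model has the form (5)–(6). It is a pipeline of jobs that do not interact, each passing through stages $1,\dots,T$.

*The certainty equivalent policy.* For a job at stage $t$, the policy chooses $u_t,\dots,u_T$ to minimize
$$\gamma^{T-t}F\Big(x_t+\sum_{r\ge t}u_r\Big)+\varepsilon\sum_{r\ge t}\gamma^{r-t}\phi(|u_r|),$$
and applies $u_t$. Let $\varepsilon\to0$. If $x_t$ stays bounded, so do these minimizers, by comparison with a least-norm minimizer of the first term alone.

By induction on $t$, there is a subsequence along which, for all sign patterns, the planned endpoint $x_t+\sum_{r\ge t}u_r$ converges. Its limit $\tilde z_t$ minimizes $F$ on $\tilde z_{t-1}+\epsilon_td_t+\mathcal U_t$, with $\tilde z_0=0$. By (10) and strict convexity, $\tilde z_t-z_t\in\mathcal N$ for every $t$.

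From the zero state, a job that has received all $T$ disturbances finishes at each time $k\ge T$. Along the subsequence,
$$\liminf V^{\hat\pi^\star}(0)\ge\gamma^TH\,\mathbb EF(z_T).$$
Zero action costs nothing at time $0$. By Jensen's inequality, its expected cost at each later time is at most $\mathbb EF(\sum\epsilon_td_t)$. So $V^\star(0)\le\gamma H\,\mathbb EF(\sum\epsilon_td_t)$. Also, $V^\star(0)>0$ whenever $V^{\hat\pi^\star}(0)>0$, by Theorem 1. Finally, $\gamma^{T-1}\ge(1-1/H)^{H-1}\ge e^{-1}$. ∎

## Appendix D. Proof of Lemma 5

In this appendix, constants may depend on $\phi$. If $\chi$ is constant, then $\omega\asymp1$ and the claim follows from $\rho_\phi\ge1$. Otherwise, fix $r_0,k_0>0$ with
$$\vartheta:=\chi\big(\sqrt{r_0^2+k_0^2}\big)/\chi(r_0)\ne1.$$
Fix a small $\eta$ with the sign of $1-\vartheta$, so that $r_0-\eta$ and $r_0+\vartheta\eta$ are positive and
$$m:=\eta\,[\psi'(r_0-\eta)-\vartheta\psi'(r_0+\vartheta\eta)]>0.$$

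Let $T=\lfloor\lambda^{-2}\rfloor\le H$ and $\nu=\lambda r$. The space $\mathcal Z=(\mathbb R^4)^T$ consists of $T$ sectors, and sector $t$ has coordinates $(x_t,y_t,y_t',e_t)$. With $y'_{T+1}=0$, let
$$F=\frac m{\nu\psi'(\nu)}\,\psi(|(x_1,\dots,x_T)|)+\sum_{t=1}^T\big[\psi(|(y_t,y'_{t+1})|)+\psi(|e_t|)\big].$$
Define
$$\zeta=(\nu,\ r_0-\eta,\ k_0,\ r_0+\vartheta\eta),\qquad\zeta'=(0,\ r_0,\ k_0,\ r_0).$$
Let $z_t$ equal $\epsilon_k\zeta'$ in each sector $k<t$, equal $\epsilon_t\zeta$ in sector $t$, and vanish in later sectors. The gradient $\nabla F(z_t)$ is as follows.

- In a sector $k<t$, it is $\epsilon_k\,(0,\ \vartheta\psi'(r_0),\ *,\ \psi'(r_0))$.
- In sector $t$, it is $\epsilon_tg_t$, where $g_t=(m/\nu,\ \psi'(r_0-\eta),\ *,\ \psi'(r_0+\vartheta\eta))$.
- In later sectors, it is zero.

Here $*$ equals $0$ in sector $1$ and $k_0\vartheta\chi(r_0)$ in the others. By the definition of $m$, each of these vectors is orthogonal to $\zeta'-\zeta=(-\nu,\eta,0,-\vartheta\eta)$.

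Let $d_t$ be the vector $(\nu\langle g_t,\zeta\rangle/m,\,0,0,0)$ placed in sector $t$. Then $g_t\perp\zeta-d_t$ and $|d_t|\asymp\nu$. Let $\mathcal U_t$ be spanned by the copies of $\zeta'-\zeta$ in all sectors and by the vectors $\zeta-d_k$ in the sectors $k\ge t$. Both conditions in (10) hold.

We have $F(z_T)\gtrsim T$ and $F(\sum\epsilon_td_t)\asymp\phi(\nu\sqrt T)/\phi(\nu)$. Since $\nu\sqrt T\asymp r$, Lemma 4 gives
$$\rho_\phi(H)\gtrsim\frac{T\phi(\nu)}{\phi(\nu\sqrt T)}\asymp\frac{\omega(\lambda r)}{\omega(r)}.\qquad∎$$

## Appendix E. Proof of Lemma 6

We construct a plan shaped like a travelling wave, whose crest always lies on the coordinate that the next disturbance will hit. One further block of the cost makes the wave optimal at every time. The existence of that block reduces to the positivity of a Fourier series.

*Step 1: normalization.* Rescaling the argument or the values of $\phi$ changes neither $\rho_\phi$ nor $p,q$, so take $r=1$. For $v\ge0$ define
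$$\psi_0(v)=\psi(\sqrt{1+v^2}),\qquad\psi_1(v)=\psi(\sqrt{2+v^2}),\qquad f=\psi_1-\psi_0.$$
Differentiating the Gaussian density in the definition of $\psi$ gives $|\psi^{(k)}(u)|\lesssim\phi(u)/u^k$ for $k\le3$. Using this, (3) and $f(v)=\frac12\int_1^2\chi(\sqrt{u+v^2})\,du$, we get
$$f(v)\asymp\psi_0''(v)\asymp\omega(1+v),\qquad|f'(v)|+|f''(v)|+|\psi_0'''(v)|\lesssim\omega(1+v). \tag{17}$$

Scale $\phi$ so that $\max_{[0,\lambda]}f=1$. Then all quantities in (17) are $O(1)$ on $[0,\lambda+1]$, and $\omega(\lambda)\lesssim1$. It suffices to prove $\rho_\phi(H)\gtrsim1/\phi(1)$. This is immediate if $f(0)>1/4$, so assume $f(0)\le1/4$.

Let $x_1$ maximize $\tilde f(v)=f(v)-v/(2\lambda)$ on $[0,\lambda]$. Then $f(x_1)\ge1/2$, so $x_1\gtrsim1$ and $\tilde f'(x_1)\ge0$.

*Step 2: the profile.* Let $\eta>0$ be small, depending only on $p,q$. Define
$$\mu(d\tau)=\frac\eta\lambda\Big(2+\log\frac1\tau\Big)d\tau\ \text{ on }[e^{-L},1],\qquad a_n=\int e^{-n\tau}\mu(d\tau)\quad(n\ge1).$$
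The sum $\sum_{n\ge2}a_n$ is continuous in $L$ and comparable to $(\eta/\lambda)(L+L^2)$. Choose $L$ so that it equals $x_1$. For small $\eta$ we then have $1\le L\lesssim\lambda/\sqrt\eta$.

Put $x_n=\sum_{k>n}a_k$ for $n\ge0$, which agrees with the earlier $x_1$. Direct integration gives
$$na_n\lesssim\frac\eta\lambda\big(1+\min\{L,\log n\}\big)\lesssim\sqrt\eta. \tag{18}$$
In particular $a_1\lesssim\eta/\lambda$ and $x_0\le\lambda+1$.

Let $b_n=\psi_0'(x_{n-1})-\psi_0'(x_n)$, so that $0<b_n\lesssim a_n$. We claim that $b_n$ is nonincreasing. On $(0,1]$, the density of $\mu$ is $\tau^{-1/2}$ times a nondecreasing function. The mean of $\tau$ under the normalized measure $e^{-n\tau}\mu(d\tau)$ is therefore at least its mean under the normalized measure $\tau^{-1/2}e^{-n\tau}d\tau$ on $(0,1]$. The latter is comparable to $1/n$.

Hence $a_{n+1}/a_n\le e^{-c_1/n}$ for an absolute constant $c_1>0$. By (17), $|(\log\psi_0'')'|\lesssim1$. With (18), for small $\eta$,
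$$b_{n+1}/b_n\le\exp(-c_1/n+Ca_n)\le1.$$

*Step 3: a positive Fourier series.* For $n\in\mathbb Z$, set
$$v(n)=x_{|n|},\qquad g(n)=\begin{cases}\psi_0'(v(n)),&n\le0,\\\psi_1'(v(n)),&n\ge1.\end{cases}$$
Write $\Delta v(n)=v(n)-v(n-1)$, and similarly for $g$. Define
$$Q(k)=-\sum_n\Delta g(n)\,\Delta v(n+k)\quad(k\ge0),\qquad\hat Q(\theta)=Q(0)+2\sum_{k\ge1}Q(k)\cos k\theta.$$
We show that
$$\hat Q(\theta)\gtrsim\eta/\lambda^2\ \text{ for all }\theta,\qquad\hat Q(0)\ge1/4. \tag{19}$$

Split $g(n)=\psi_0'(v(n))+\mathbb 1\{n\ge1\}f'(v(n))$. For $n\ge1$, the increments of $v$ are $-a_n$ at $n$ and $a_n$ at $1-n$. Those of $\psi_0'(v)$ are $-b_n$ and $b_n$. The cross-correlation of these two odd sequences is even, so the first part contributes $-4\Sigma_a\Sigma_b$ to $\hat Q(\theta)$, where
$$\Sigma_a=\sum_{n\ge1}a_n\sin\big((n-\tfrac12)\theta\big),\qquad\Sigma_b=\sum_{n\ge1}b_n\sin\big((n-\tfrac12)\theta\big).$$
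By summation by parts, the second part contributes $\sum_{n\ge1}f'(x_n)(a_{n+k}-a_{n+k+1})$ to $Q(k)$. Therefore
$$\hat Q(\theta)=\sum_{n\ge1}f'(x_n)(P_n-P_{n+1})-4\Sigma_a\Sigma_b,\qquad P_n=\int\frac{e^{-n\tau}\sinh\tau}{\cosh\tau-\cos\theta}\,\mu(d\tau). \tag{20}$$

To bound the first term, put $m_n=a_n+a_{n+1}=x_{n-1}-x_{n+1}$. Then $P_n-P_{n+1}=m_nk_n$, where $k_n$ is the mean of
$$\frac{\cosh\tau-1}{\cosh\tau-\cos\theta}$$
under the probability measure proportional to $e^{-n\tau}(1+e^{-\tau})\mu(d\tau)$. This fraction is nonnegative and nondecreasing in $\tau$. Hence $k_n$ is nonnegative and nonincreasing in $n$.

For any $n'\ge1$, Taylor's formula gives
$$\sum_{n\le n'}\tilde f'(x_n)m_n\ge\tilde f(x_0)+\tilde f(x_1)-\tilde f(x_{n'})-\tilde f(x_{n'+1})-Ca_1\sum_{n\le n'}m_n. \tag{21}$$
The point $x_1$ maximizes $\tilde f$ on $[0,\lambda]$, and $\tilde f(x_0)\ge\tilde f(x_1)-Ca_1^2$ because $\tilde f'(x_1)\ge0$. So the right side of (21) is at least $-Ca_1\sum_{n\le n'}m_n$, after enlarging $C$.

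For small $\eta$, all partial sums of $\big(f'(x_n)-\frac1{4\lambda}\big)m_n$ are therefore nonnegative. Abel summation against $k_n$ yields
$$\sum_nf'(x_n)(P_n-P_{n+1})\ge\frac{P_1}{4\lambda}.$$

Now let $0<\theta\le\pi$ and $L_\theta=\min\{L,\,1+\log(\pi/\theta)\}\ge1$. For $e^{-L_\theta}\le\tau\le1$ we have $\sinh\tau/(\cosh\tau-\cos\theta)\gtrsim1/\tau$. Hence $P_1\gtrsim(\eta/\lambda)L_\theta^2$.

To bound $\Sigma_a$ and $\Sigma_b$, use $|\sin u|\le|u|$ for $n<\lceil1/\theta\rceil$. For the remaining terms use Abel summation: the coefficients are nonincreasing and the partial sums of the sines are at most $\pi/\theta$ in absolute value. By (18),
$$|\Sigma_a|+|\Sigma_b|\lesssim\max_{n\le\lceil1/\theta\rceil}na_n\lesssim(\eta/\lambda)L_\theta.$$
Thus (20) gives $\hat Q(\theta)\ge(C^{-1}\eta-C\eta^2)L_\theta^2/\lambda^2$. This proves the first part of (19) for small $\eta$.

At $\theta=0$ we have $k_n=1$ and $\Sigma_a=0$. The argument for (21), applied to $f$, gives
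$$\hat Q(0)\ge f(x_0)+f(x_1)-2f(0)-Ca_1x_0\ge\tfrac12-C\eta.$$
This completes the proof of (19). From now on $\eta$ is fixed.

*Step 4: truncation.* Let $W=\lceil e^{C_1\lambda}\rceil$ with $C_1=C_1(p,q)$ large. Redefine $v$ and $g$ to be constant on $n\ge W$ and on $n\le-W$, keeping their values on $[-W,W]$. Redefine $Q$ accordingly.

The sequences $\Delta v$ and $\Delta g$ have $\ell^1$ norms $O(\lambda)$. The truncation changes them by $O(x_W)$ in $\ell^1$, where $x_W\le x_0\exp(-We^{-L})$ and $L\lesssim\lambda$. So $\hat Q$ changes by $O(\lambda x_W)$, uniformly in $\theta$. Put
$$M(k)=-\sum_ng(n)\,\Delta v(n+k).$$
Then $Q(k)=M(k)-M(k+1)$. Also $M(k)=0$ for $k\ge2W$, since $\sum_n\Delta v(n)=0$. For $C_1$ large,
$$\hat Q\ge1/W,\qquad M(0)+M(1)=\hat Q(0)\ge1/5,\qquad|M(k)|\le W. \tag{22}$$
By (3) and the normalization of Step 1, we may also assume that $x_W\le1$, $\psi_1(x_0)\le W$ and $\phi(1)\ge1/W$.

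Set $T=W^8$. Then $T\le e^{C_0\lambda}\le H$ for a suitable $C_0(p,q)$.

*Step 5: the balancing block.* We construct $e_0,\dots,e_T\in\mathbb R^{T+1}$ such that, with $h_s=e_s-e_{s-1}$,
$$\chi(|e_t|)\langle e_t,h_s\rangle=M(s-t)\ \ (1\le t\le s\le T),\qquad\psi(|e_0|)\le W^7,\qquad\psi(|e_T|)\gtrsim T. \tag{23}$$

First we choose the lengths $r_t$, writing $\chi_t=\chi(r_t)$. Let $r_0\psi'(r_0)=W^7$, and require
$$r_t^2=r_{t-1}^2+M(0)/\chi_t+M(1)/\chi_{t-1}. \tag{24}$$
To solve this, write $r_t^2=r_{t-1}^2+y/\chi_{t-1}$ with $y\in[0,3W]$. By induction, $r_{t-1}^2\chi_{t-1}\ge W^7$. By (2), $|d\log\chi/d\log r|\le q$. Hence $\chi_{t-1}/\chi_t=1+O(W^{-6})$.

Equation (24) becomes $y=M(1)+M(0)\chi_{t-1}/\chi_t$. By (22), the right side is a continuous function of $y$ with values in $[1/6,3W]$. So a solution $y\ge1/6$ exists. It follows that $\psi(r_t)-\psi(r_{t-1})\gtrsim1$.

Next define a symmetric matrix $\Gamma$, indexed by $0,\dots,T$, by
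$$\Gamma_{00}=r_0^2,\qquad\Gamma_{0s}=\frac{M(s)}{\chi_0},\qquad\Gamma_{ts}=\frac{M(s-t)}{\chi_t}-\frac{M(s-t+1)}{\chi_{t-1}}\quad(1\le t\le s).$$
Consider the rescaled matrix $(\sqrt{\chi_t\chi_s}\,\Gamma_{ts})$. Its entries vanish when $|s-t|\ge2W$, and inside this band $\chi_s/\chi_t=1+O(W^{-5})$.

Its block with indices $1,\dots,T$ therefore differs from the Toeplitz matrix $(Q(|s-t|))$ by $O(W^{-3})$ in operator norm. By (22), this block is at least $(2W)^{-1}I$. The corner entry is $W^7$, and the rest of row $0$ has squared norm $O(W^3)$. The Schur complement is at least $W^7-O(W^4)>0$. Hence $\Gamma$ is positive definite.

Let $e_0,h_1,\dots,h_T$ have Gram matrix $\Gamma$, and put $e_t=e_0+\sum_{k\le t}h_k$. Telescoping gives $\langle e_t,h_s\rangle=M(s-t)/\chi_t$ for $0\le t\le s$. Since $|e_t|^2-|e_{t-1}|^2=\langle e_t+e_{t-1},h_t\rangle$, equation (24) gives $|e_t|=r_t$. This proves (23).

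*Step 6: the example.* A point of $\mathcal Z$ consists of vectors $y_i\in\mathbb R^3$ for $-W\le i\le T+W$, together with $e\in\mathbb R^{T+1}$. Let
$$F=\sum_i\psi(|y_i|)+\psi(|e|).$$
Define the following vectors.

- $d_1$ has $y_i=(1,\ \mathbb 1\{i\le0\},\ v(-i))$ and $e=e_0$.
- For $t\ge2$, $d_t$ is the unit vector in the second coordinate of $y_{t-1}$.
- $u_s$ has $y_i=(0,\ 0,\ \Delta v(s-i))$ and $e=h_s$.

Let $\mathcal U_t=\operatorname{span}\{u_t,\dots,u_T\}$ and $z_t=\sum_{k\le t}(\epsilon_kd_k+\epsilon_1u_k)$. The first condition in (10) holds by construction.

For $t\ge1$, the point $z_t$ has $e=\epsilon_1e_t$. Its block $y_i$ has third coordinate $\epsilon_1v(t-i)$ and squared norm $1+\mathbb 1\{t-i\ge1\}+v(t-i)^2$. Thus, for $s\ge t$, (23) gives
$$\epsilon_1\langle\nabla F(z_t),u_s\rangle=\sum_ig(t-i)\Delta v(s-i)+\chi(|e_t|)\langle e_t,h_s\rangle=-M(s-t)+M(s-t)=0.$$
This is the second condition in (10).

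Finally, $F(z_T)\ge\psi(|e_T|)\gtrsim T$, while
$$F\Big(\sum_t\epsilon_td_t\Big)\le W^7+2W\psi_1(x_0)+(T+2)\psi_1(1)\lesssim T\phi(1).$$
Lemma 4 gives $\rho_\phi(H)\gtrsim1/\phi(1)$. ∎

## Appendix F. Proof of Theorem 3

The existence statement of Section II-B also applies to these costs.

### A. Upper bounds

Assume $V^\star(s)<\infty$. The function $\hat V^\star$ is a seminorm that may take the value $+\infty$. Taking the mean of a trajectory shows that $\hat V^\star\le V^\star$. Subadditivity gives $\mathscr B^{\hat\pi^\star}\hat V^\star\le\hat V^\star+\gamma\,\mathbb E\hat V^\star(N)$, and iteration gives
$$V^{\hat\pi^\star}(s)\le V^\star(s)+H\gamma\,\mathbb E\hat V^\star(N).$$

Let $a$ be an optimal action at $s$, and put $m=\mathsf As+\mathsf Ba$. By the Bellman equation, $\gamma\,\mathbb E\hat V^\star(m+N)\le V^\star(s)$. The triangle inequality and Jensen's inequality give
$$\mathbb E\hat V^\star(N)\le\mathbb E\hat V^\star(m+N)+\hat V^\star(m)\le2\,\mathbb E\hat V^\star(m+N).$$
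This proves the first bound. If $N$ is symmetric, the identity $2N=(m+N)-(m-N)$ removes the factor $2$.

### B. Sharpness

The state consists of $x_1,\dots,x_T\in\mathbb R^n$ and $b_0,\dots,b_T\in\mathbb R$. The action is $(u,v,u')\in\mathbb R^n\times\mathbb R^n\times\mathbb R$. With zero-mean noise $\xi$, the next state is
$$x_1^+=v+\xi,\qquad x_2^+=x_1+u,\qquad x_{t+1}^+=x_t\quad(2\le t<T),$$
$$b_0^+=0,\qquad b_1^+=b_0+u',\qquad b_{t+1}^+=b_t\quad(1\le t<T).$$
Let $\varepsilon>0$ and $0<\beta<\beta_T:=\gamma+\dots+\gamma^{T-1}$. The per-step cost is
$$\max_{2\le t\le T}\max\{\|x_t\|_\infty,|b_t|\}+\beta\|u\|_\infty+\gamma\beta|u'|+\varepsilon\|v\|_\infty.$$
The initial state $s$ has $b_0=1$ and all other coordinates zero.

In the noise-free model started at $s$, the first term of the cost totals at least $\gamma\beta_T|1+u'|$. So the unique optimal first action is $u'=-1$, $u=v=0$.

Likewise, from a state in which only $x_1$ is nonzero, the first term totals at least $\beta_T\|x_1+u\|_\infty$. The unique optimal first action is then $u=-x_1$, $v=0$, $u'=0$. The certainty equivalent policy visits only states of these two kinds, so
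$$V^{\hat\pi^\star}(s)=\gamma\beta\,\big(1+H\,\mathbb E\|\xi\|_\infty\big).$$

Now suppose a constant $v$ satisfies $\|v\|_\infty\le1$ and $\|v+\xi\|_\infty\le1$ almost surely. Using it at all times, with $u=0$ and $u'=0$, shows that $V^\star(s)\le\gamma^2H+\varepsilon H$. Let $T\to\infty$, $\beta\to\gamma H$ and $\varepsilon\to0$. The worst-case ratio is then at least $1+H\,\mathbb E\|\xi\|_\infty$.

For symmetric noise, take $n=1$, $\xi=\pm1$ and $v=0$. This gives $1+H$.

In general, let $\mathbf e$ be a uniformly chosen coordinate vector of $\mathbb R^n$, with $n\ge2$. Take $\xi=2\mathbf e-\frac2n\mathbf 1$ and $v=-(1-\frac2n)\mathbf 1$. Then $\|v+\xi\|_\infty=1$ and $\|\xi\|_\infty=2-2/n$. Letting $n\to\infty$ gives $1+2H$. ∎
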